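\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A Square-Root Law for Shapley Network Design Games with Uniformly Random Affine Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Square-Root Law for Shapley Network Design Games}
\institute{}
\maketitle

\begin{abstract}
We consider a Shapley network design game with $n$ unit-weight players, in which an edge $e$ with $w>0$ users costs $a_ew+b_e$. In the worst case, the price of anarchy is $n$ and the price of stability is the harmonic number $H(n)$. We first show that if the directed network is arbitrary and the coefficients are then drawn independently and uniformly from $[0,1]$, the expectations of the two prices are at most $17\sqrt n$ and $17\sqrt{H(n)}$. Furthermore, we show that both bounds are tight up to constant factors, on networks of polynomial size. More generally, if $a_e$ and $b_e$ have distribution functions $t^p$ and $t^q$ on $[0,1]$ for fixed $p,q\ge1$, the tight bounds are $\Theta(n^\theta)$ and $\Theta((\ln n)^\theta)$, where $\theta=q/(p+q)$. The upper bounds have versions for approximate equilibria of players with weights at least $1$. An upper bound on the densities alone does not give such a gain: for every $\phi>1$, some games with $\phi$-smooth coefficients come arbitrarily close to $n$ and to $H(n)$.
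\end{abstract}

\section{Introduction}\label{sec1}

Many networks are paid for by their users, each of whom only wants a cheap connection for herself. The \textit{Shapley network design game} of Anshelevich et al.~\cite{adktwr} is the standard model of this situation. Every player selects a path between her two terminals in a directed graph, and the cost of an edge is divided among its users. When the players have equal weights, the potential function of Rosenthal~\cite{rwr} guarantees a \textit{pure Nash equilibrium} (PNE).

The loss caused by selfishness is measured by the \textit{price of anarchy} and the \textit{price of stability}, which compare the worst and the best PNE with an optimal network. For $n$ players these ratios are at most $n$ and $H(n)=\sum_{i=1}^n 1/i$, and neither bound can be improved~\cite{adktwr}. Weighted players may have no PNE, and Chen and Roughgarden~\cite{hctr} therefore bounded the cost of \textit{$\alpha$-approximate pure Nash equilibria} ($\alpha$-APNE).

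More recently, random costs have been used to analyze the time needed to reach an equilibrium. Giannakopoulos~\cite{yg} took the constant edge costs to be independent and \textit{$\phi$-smooth}, that is, supported on $[0,1]$ with density at most $\phi$. Then Gan, Meng, Ren and Shi~\cite{gmrs} considered weighted players and affine costs $a_ew+b_e$ in which both coefficients are $\phi$-smooth. They bounded the expected number of steps of approximate best response dynamics, and they listed the two prices among the topics for future work.

For worst-case coefficients and unit weights, the two prices are again $n$ and $H(n)$, because the $a_e$ may be negligible. However, the model of~\cite{gmrs} suggests a different question: \emph{do random affine costs make the equilibria better, and not only easier to find?} Even for uniform coefficients there are two plausible answers. On a typical edge the linear term is comparable to the fixed term or larger, so sharing matters little, which suggests constant prices. On the other hand, a network can offer so many edges that only atypical ones are used, which suggests the worst-case prices. We show that the answer is the square root of the worst case for both prices. To the best of our knowledge, this question has not been studied before.

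\subsection{Related Works}

For weighted players with constant edge costs, Chen and Roughgarden~\cite{hctr} proved a trade-off between the approximation factor and the cost of an equilibrium. Giannakopoulos and Po\c{c}as~\cite{gp} refined it: for every $\tau\ge1$ there is an $(O(\ln(1+w_{max}))+\tau)$-APNE that costs at most $1+(\ln W)/\tau$ times the optimum. Here $w_{max}$ and $W$ are the largest and the total weight, and the smallest weight is $1$. Emek et al.~\cite{ekls} studied costs made of a fixed term and load-dependent terms, and bounded the price of anarchy through the worst ratio between their coefficients. In our model this ratio is unbounded as the network grows.

The bound $H(n)$ can be improved by restricting the network. For undirected networks with constant costs, Mamageishvili~\cite{am} recently proved that the price of stability is $O((\log\log n)^2)$. We leave the network unrestricted and make an assumption on the costs instead.

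Other work on the quality of equilibria makes the players random. Examples are the network design games under uncertainty of Syrgkanis~\cite{vs} and of Christodoulou and Sgouritsa~\cite{cs}, and the routing games with random message lengths of Hoefer and Souza~\cite{hs}.

Outside game theory, Frieze and Tkocz~\cite{ft1,ft2} and Frieze et al.~\cite{fpst} studied paths, trees and other structures in complete graphs whose edges have independent random lengths and costs. The inverse relation between the two totals that appears in their work is also the source of our exponents. We need a form of it that holds in every network and controls the expectation of a ratio.

Our lower bound for the price of stability uses players who move in a forced order, as in the $H(n)$ example of~\cite{adktwr}. It is also related in spirit to the work of Balcan et al.~\cite{bbm}, where one Byzantine player drives best response dynamics to an expensive state. In our construction every player is selfish, and every equilibrium is expensive.

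\subsection{Our contributions}

We fix an arbitrary network and then draw all coefficients independently, with $\Pr[a_e\le t]=t^p$ and $\Pr[b_e\le t]=t^q$ for constants $p,q\ge1$. Let $\theta=q/(p+q)$. The table gives the supremum of each expected price over directed networks with $n$ unit-weight players.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
coefficients & \ price of anarchy\ \ & \ price of stability\\ \hline
worst case \cite{adktwr} & $n$ & $H(n)$\\
uniform ($p=q=1$, that is, $\phi=1$) & $\Theta(\sqrt n)$ & $\Theta(\sqrt{\ln n})$\\
fixed $p,q\ge 1$ & $\Theta(n^\theta)$ & $\Theta((\ln n)^\theta)$\\
worst $\phi$-smooth laws, any $\phi>1$\ \ & $n$ & $H(n)$
\end{tabular}
\end{center}

The upper bounds (Theorem~\ref{thm:upper}) do not depend on the size of the network. They follow from one coupling, which enlarges the small linear coefficients and shrinks the corresponding fixed ones. For weights at least $1$, the same coupling bounds the expected price of anarchy of $\alpha$-APNE by $17\alpha n^\theta$, and it raises the cost factor in the above trade-off to the power $\theta$, up to a constant. The square-root bounds also hold, with an extra factor $\phi^2$, whenever all densities lie between $1/\phi$ and $\phi$.

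The main construction is the lower bound $\Omega((\ln n)^\theta)$ on the price of stability (Theorem~\ref{thm:pos}). It consists of many copies of a game that has a cheap equilibrium, together with one small group of additional players. This group is attracted to any copy that is in a cheap state, breaks that state up, and then leaves. Since one group serves all copies, its own cost is negligible.

Section~\ref{sec2} gives the model. Section~\ref{sec3} proves the upper bounds, and Section~\ref{sec4} proves the lower bounds, including the last row of the table. Section~\ref{sec5} concludes. Three elementary estimates are proved in the appendix.

\section{Model and Preliminaries}\label{sec2}

A \textit{Shapley network design game with affine costs} has the following components.

\begin{itemize}
\item \textbf{P1:} A finite directed graph $\mathcal G=(V,E)$. Parallel edges are allowed.
\item \textbf{P2:} A set of $n\ge2$ players. Player $i$ has a source $s_i$ and a sink $t_i\neq s_i$ that is reachable from $s_i$.
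\item \textbf{P3:} The strategy sets $\mathcal P_i$, consisting of all simple $s_i$--$t_i$ paths.
\item \textbf{P4:} Coefficients $a_e,b_e\ge0$. An edge with load $w>0$ costs $a_ew+b_e$, and an unused edge costs nothing.
\item \textbf{P5:} Weights $w_i\ge1$, with maximum $w_{max}$ and sum $W$. The game is \textit{unweighted} if all $w_i=1$.
\end{itemize}

In a profile $P=(P_i)_i$, the load $w_e=w_e(P)$ is the total weight of the players who use $e$. Costs are shared in proportion to the weights. Hence the cost of player $i$ and the cost of the profile are
\begin{align*}
c_i(P)=\sum_{e\in P_i}\Big(a_ew_i+b_e\frac{w_i}{w_e}\Big),\qquad
c(P)=\sum_ic_i(P)=\sum_{e:\,w_e>0}(a_ew_e+b_e).
\end{align*}
We write $\OPT=\min_Pc(P)$ and $H(0)=0$. For a path $\pi$, let $A(\pi)=\sum_{e\in\pi}a_e$ and $B(\pi)=\sum_{e\in\pi}b_e$.

\begin{definition} \textbf{(equilibria and their prices)}
For $\alpha\ge1$, a profile $P$ is an $\alpha$-APNE if $c_i(P)\le\alpha\, c_i(P_i',P_{-i})$ for all $i$ and all $P_i'\in\mathcal P_i$. A PNE is a $1$-APNE. We denote by $\PoA_\alpha$ and $\PoS_\alpha$ the maximum and the minimum of $c(P)/\OPT$ over all $\alpha$-APNE, and we omit the index when $\alpha=1$. If there is no $\alpha$-APNE, we put $\PoA_\alpha=0$.
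\end{definition}

\begin{definition} \textbf{($(p,q)$-random game)}
Let $p,q\ge1$ be real numbers. A game is $(p,q)$-random if its graph, terminals and weights are fixed and its coefficients are mutually independent, with
\begin{align*}
\Pr[a_e\le t]=t^p,\qquad \Pr[b_e\le t]=t^q\qquad(0\le t\le1).
\end{align*}
We write $\theta=q/(p+q)$.
\end{definition}

These coefficients are $\max\{p,q\}$-smooth. The only $1$-smooth law is the uniform one, so $p=q=1$ is exactly the case $\phi=1$ of~\cite{gmrs}. The players know the realized coefficients. Thus $\OPT$, $\PoA_\alpha$ and $\PoS_\alpha$ are random variables, and $\OPT>0$ almost surely. Constants hidden in asymptotic notation depend only on $p$ and $q$.

\section{Upper Bounds on the Expected Prices}\label{sec3}

The worst-case bounds are proved by minimizing a modified cost in which each $b_e$ is counted up to $\Lambda$ times, where $\Lambda=n$ or $\Lambda=H(n)$. As preparation, we show that for random coefficients this loses only a factor $O(\Lambda^\theta)$.

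\begin{lemma}\label{lem:coupling}
Consider a $(p,q)$-random game and let $\Lambda\ge1$. Let $g_e(P)$ be numbers that do not depend on the coefficients and satisfy $0\le g_e(P)\le\min\{w_e(P),\Lambda\}$. Put
\begin{align*}
Z=\min_P\sum_{e\in E}\big(a_ew_e(P)+b_eg_e(P)\big).
\end{align*}
Then $\EE[Z/\OPT]\le17\Lambda^\theta$.
\end{lemma}

\begin{proof}
Fix an integer $N\ge1$ and let $\lambda=(2N)^{1/(p+q)}\Lambda^\theta>1$. We first prove
\begin{align}\label{eq:tail}
\Pr[Z>2\lambda\,\OPT]\le\frac{1+\ln N}{N}.
\end{align}
This is trivial for $N=1$. It also holds when $\lambda\ge\Lambda$, since always $Z\le\Lambda\,\OPT$. So we assume $N\ge2$ and $\lambda<\Lambda$.

Take $N$ independent samples $(a^k_e,b^k_e)_{e\in E}$ of the coefficients, with optima $\OPT^1,\dots,\OPT^N$. From them we construct one further sample $(a'_e,b'_e)_{e\in E}$. The construction treats the edges independently, so we fix $e$ and omit it from the notation.

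Let $\mu=\mu_p\otimes\mu_q$ be the law of $(a,b)$. Call an index $k$ \textit{good} if $\lambda a^k<1$, which has probability $\lambda^{-p}$. For good $k$, put
\begin{align*}
(u^k,v^k)=(\lambda a^k,\ \lambda b^k/\Lambda)\in[0,1]^2.
\end{align*}
Conditionally on $k$ being good, $u^k$ and $v^k$ are independent, $u^k$ has law $\mu_p$, and $v^k$ has density at most $(\Lambda/\lambda)^q$ with respect to $\mu_q$.

Let $\mathcal E$ be the event that some index is good. On $\mathcal E$, let $u$ and $v$ be the minima of $u^k$ and of $v^k$ over the good indices. Then $(u,v)=(u^k,v^l)$ for some good $k$ and $l$. We take a union bound over the $N$ pairs with $k=l$ and the fewer than $N^2$ pairs with $k\ne l$. For every Borel set $S$ it gives
\begin{align*}
\nu(S):=\Pr[\mathcal E\text{ and }(u,v)\in S]
\le\big(N\lambda^{-p}+N^2\lambda^{-2p}\big)\Big(\frac\Lambda\lambda\Big)^q\mu(S)\le\frac34\,\mu(S).
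\end{align*}
The last inequality uses $N\lambda^{-p}\le N\lambda^{-p}(\Lambda/\lambda)^q=1/2$.

Therefore $\mu-\nu$ is a nonnegative measure of mass $1-\Pr[\mathcal E]>0$. On $\mathcal E$ we set $(a',b')=(u,v)$. Otherwise we draw $(a',b')$ from $(\mu-\nu)/(1-\Pr[\mathcal E])$. Then $(a',b')$ has law $\mu$.

Now let $w>0$ and $0\le g\le\min\{w,\Lambda\}$. If $k$ is good, then $a'w+b'g\le\lambda a^kw+\lambda b^k$. If $k$ is not good, then $a'w+b'g\le2w\le2\lambda a^kw$. In both cases,
\begin{align*}
a'w+b'g\le2\lambda(a^kw+b^k).
\end{align*}
We sum this over the edges used by an optimal profile of the $k$-th sample. It follows that the value $Z'$ of the new sample satisfies $Z'\le2\lambda\,\OPT^k$ for every $k$. Since $Z'$ is distributed as $Z$, we obtain
\begin{align}\label{eq:power}
\Pr[Z>z]\le\Pr[2\lambda\,\OPT>z]^N\qquad\text{for all }z.
\end{align}

The variable $Z$ is a minimum of finitely many variables without atoms, so we can choose $z$ with $\Pr[Z>z]=1/N$. By Inequality~(\ref{eq:power}),
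\begin{align*}
\Pr[2\lambda\,\OPT\le z]\le1-N^{-1/N}\le\frac{\ln N}{N}.
\end{align*}
If $Z>2\lambda\,\OPT$, then $Z>z$ or $2\lambda\,\OPT\le z$. This proves Inequality~(\ref{eq:tail}).

Finally, let $R=Z/(\Lambda^\theta\,\OPT)$. Since $p+q\ge2$, Inequality~(\ref{eq:tail}) with $N=4^j$ gives $\Pr[R>2\sqrt2\cdot2^j]\le(1+j\ln4)4^{-j}$. Hence
\begin{align*}
\EE[R]\le2\sqrt2\Big(1+\sum_{j\ge0}\frac{1+j\ln4}{2^j}\Big)=2\sqrt2\,(3+2\ln4)<17,
\end{align*}
as claimed. \qed
\end{proof}

We now apply the lemma to three choices of $g_e$. The potential functions in parts 2 and 3 are those of~\cite{rwr} and, essentially, of~\cite{hctr}, with the linear terms included unchanged.

\begin{theorem}\label{thm:upper}
Every $(p,q)$-random game has the following properties.
\begin{enumerate}
\item For every $\alpha\ge1$, we have $\EE[\PoA_\alpha]\le17\alpha\, n^\theta$.
\item If the game is unweighted, then a PNE always exists and $\EE[\PoS]\le17H(n)^\theta$.
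\item Let $\tau\ge1$ and $\alpha=\log_2[\mathrm e(1+w_{max})]+\tau-1$. Then an $\alpha$-APNE always exists and
\begin{align*}
\EE[\PoS_\alpha]\le17\Big(1+\frac{\log_2(1+W)}{\tau}\Big)^\theta.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, let $g_e(P)$ be the number of users of $e$. It is at most $\min\{w_e,n\}$, because all weights are at least $1$. For this choice,
\begin{align*}
Z=\sum_i\min_{\pi\in\mathcal P_i}\big(w_iA(\pi)+B(\pi)\big).
\end{align*}
A deviation to $\pi$ costs player $i$ at most $w_iA(\pi)+B(\pi)$. Thus every $\alpha$-APNE costs at most $\alpha Z$, and we apply Lemma~\ref{lem:coupling} with $\Lambda=n$.

For part 2, let $g_e=H(w_e)\le\min\{w_e,H(n)\}$ and $\Phi(P)=\sum_e(a_ew_e+b_eg_e)$. Removing player $i$ from $P$ lowers $\Phi$ by exactly $c_i(P)$. So a minimizer $P$ of $\Phi$ is a PNE. It satisfies $c(P)\le\Phi(P)=Z$, and we apply the lemma with $\Lambda=H(n)$.

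For part 3, let $g_e=0$ on unused edges, and on used edges let
\begin{align*}
g_e=1-\frac1\tau+\frac1\tau\log_2(1+w_e).
\end{align*}
Since $1\le\log_2(1+w)\le w$ for $w\ge1$, every used edge has $1\le g_e\le\min\{w_e,\Lambda\}$, where $\Lambda=1+\log_2(1+W)/\tau$. Define $\Phi$ by the same formula as in part 2, and let $\Delta_i(P)$ be the decrease of $\tau\Phi$ when player $i$ is removed from $P$.

An edge $e\in P_i$ contributes $\tau a_ew_i+b_e\log_2\frac{1+w_e}{1+w_e-w_i}$ to $\Delta_i(P)$. It contributes a further $(\tau-1)b_e$ if $i$ is its only user. By Lemma~\ref{lem:log} and $1\le\tau\le\alpha$, we get $c_i(P)\le\Delta_i(P)\le\alpha c_i(P)$ for every profile. If $P$ minimizes $\Phi$ and $P'=(P_i',P_{-i})$, then
\begin{align*}
c_i(P)\le\Delta_i(P)\le\Delta_i(P')\le\alpha c_i(P').
\end{align*}
So $P$ is an $\alpha$-APNE with $c(P)\le\Phi(P)=Z$, and Lemma~\ref{lem:coupling} applies again. \qed
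\end{proof}

The exact form of the distribution is not essential.

\begin{corollary}\label{cor:twosided}
Suppose that the coefficients are independent, and that each has a density on $[0,1]$ with values in $[1/\phi,\phi]$. The densities may differ from one another. Then Theorem~\ref{thm:upper} holds with $\theta=1/2$ and with $17\phi^2$ in place of $17$.
\end{corollary}

\begin{proof}
Apply to each coefficient its own distribution function. This produces a $(1,1)$-random game and changes every coefficient by a factor in $[1/\phi,\phi]$. Hence it changes $Z/\OPT$ by a factor of at most $\phi^2$. The proof of Theorem~\ref{thm:upper} uses the distribution only through $\EE[Z/\OPT]$. \qed
\end{proof}

\section{Lower Bounds on the Expected Prices}\label{sec4}

All games in this section are unweighted. A \textit{bundle} of width $K$ is a set of $K$ parallel edges, and a \textit{chain} is a sequence of bundles in series. We write $\kappa=K^{-1/(p+q)}$. By Lemma~\ref{lem:bundle}, any $K$ edges of a $(p,q)$-random game satisfy
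\begin{align}\label{eq:bundle}
\frac23\,\kappa x^{-\theta}\le\EE\Big[\min_e\Big(a_e+\frac{b_e}x\Big)\Big]\le\frac{11}4\,\kappa x^{-\theta}\qquad(1\le x\le K^{1/p}).
\end{align}
For the price of anarchy, one chain is enough.

\begin{theorem}\label{thm:poa}
Fix $p,q\ge1$. For every sufficiently large $n$, there is an unweighted $(p,q)$-random game with $n$ players and $n^{O(1)}$ edges in which $\PoA=\Omega(n^\theta)$ with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
All players cross one chain of $\ell$ bundles of width $K=\lceil n^p\rceil$. The quantity $T(x)=\min_\pi(A(\pi)+B(\pi)/x)$ is a sum of $\ell$ independent variables in $[0,2]$. By Inequality~(\ref{eq:bundle}) and Chebyshev's inequality, some $\ell=n^{O(1)}$ ensures that, with probability at least $1-1/n$,
\begin{align*}
\tfrac12\,\ell\kappa x^{-\theta}\le T(x)\le3\,\ell\kappa x^{-\theta}\qquad(x=1,\dots,n).
\end{align*}
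In this case $\OPT\le nT(n)\le3\ell\kappa n^{1-\theta}$.

Let all players use a path $\pi$ that attains $T(1)$. This is a PNE, since in every bundle it uses an edge that minimizes $a_e+b_e$. For the constant $x=\lceil12^{1/(1-\theta)}\rceil$ we have
\begin{align*}
A(\pi)\ge T(x)-T(1)/x\ge\tfrac14\,\ell\kappa x^{-\theta}.
\end{align*}
The PNE costs at least $nA(\pi)$, so $\PoA\ge n^\theta/(12x^\theta)$. \qed
\end{proof}

For the price of stability we have to exclude all cheap equilibria. We describe the idea first. The network has many \textit{districts}. The $k$ \textit{residents} of a district can use private connections at a cost of about $1$ each, or share a \textit{trunk} at a cost of about $(\ln k)^{-\theta}$ each. In addition there are \textit{visitors} $1,2,\dots$, who either stay at home or enter one district in this order.

If some resident uses the trunk, the next visitor gains by entering. Once all visitors have entered, they pay for so much of the private connections that the residents leave the trunk. When the trunk has no residents, the last visitor gains by going home. For this to work, visitor $j$ must benefit more from residents on the trunk than from residents on private connections. The first benefit is at least of order $Y/j$, for a parameter $Y$. We can therefore let visitor $j$ pass through about $Y/j$ private connections that no earlier visitor reaches. In total this handles $k\approx Y\ln Y$ residents, which is where the logarithm comes from.

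\begin{theorem}\label{thm:pos}
Fix $p,q\ge1$. For every sufficiently large $n$, there is an unweighted $(p,q)$-random game with $n$ players and $n^{O(1)}$ edges in which $\PoS=\Omega((\ln n)^\theta)$ with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
We first allow \textit{free} edges, with $a_e=b_e=0$, in addition to the \textit{random} edges. They are removed at the end of the proof.

\medskip\noindent\textit{Parameters.}
For a large integer $Y$, let
\begin{align*}
&k=\sum_{s=1}^Y\lfloor Y/s\rfloor,\qquad \beta=16Y/\theta,\qquad x_0=\lceil4\beta\rceil,\qquad L=\lceil10x_0^\theta\rceil,\\
&X=Y(Y+2),\qquad K=\lceil X^p\rceil,\qquad D=4Y^2(L+k)K/\kappa.
\end{align*}
All these numbers, and also $1/\kappa$, are $Y^{O(1)}$. For large $Y$ we have
\begin{align*}
Y\le x_0\le X,\quad k+2Y\le X,\quad D>2\beta+4,\quad \beta/j\ge8\ \text{ for }1\le j\le2Y.
\end{align*}
An integer $\ell\ge4/\kappa$ is chosen later. From now on we divide all coefficients by $\ell\kappa$. This changes neither the equilibria nor the ratios, and every coefficient now lies in $[0,1/(\ell\kappa)]$.

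\medskip\noindent\textit{Cables.}
A \textit{cable of length $h$}, where $h\in\{1,L\}$, has $h\ell K$ pairwise vertex-disjoint random edges. They are divided into blocks $1,\dots,h\ell$ of $K$ edges each. Free edges join them into one directed path, the \textit{spine}, which runs through the blocks in increasing order.

The cable also has \textit{hubs} $v_0,\dots,v_{h\ell}$, which are not on the spine. For each random edge $(y,z)$ of block $t$, there are free edges $(v_t,y)$ and $(z,v_{t-1})$. The \textit{entrance} is $v_{h\ell}$ and the \textit{exit} is $v_0$. A \textit{crossing} is a simple path inside the cable from the entrance to the exit. Thus crossings meet the blocks in the order opposite to the spine.

Every choice of one random edge per block gives a crossing. Conversely, every crossing contains a random edge of each block $t$. Indeed, it can leave the hubs and blocks of index at least $t$ only by an edge $(z,v_{t-1})$, and the only edge entering $z$ is a random edge of block $t$. Hence
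\begin{align*}
T(x)=\min_{\pi\text{ a crossing}}\big(A(\pi)+B(\pi)/x\big)
\end{align*}
is a sum of $h\ell$ independent minima of the kind in Inequality~(\ref{eq:bundle}). In our units, its mean lies between $\frac23hx^{-\theta}$ and $\frac{11}4hx^{-\theta}$ for $1\le x\le X$.

\medskip\noindent\textit{Districts.}
A district has $k$ residents, of whom $\lfloor Y/s\rfloor$ belong to \textit{class} $s$, for $s=1,\dots,Y$. It contains one cable of length $L$, the trunk. It also contains a \textit{private cable} of length $1$ for each resident, whose class is that of its owner. Every resident has her own source and sink. Free edges lead from her source to the entrances of the trunk and of her private cable, and from the exits of these two cables to her sink.

A \textit{spacer} is a path of $12Y^2(L+k)K\ell$ random edges. We concatenate the $k+1$ spines of the district and $k+1$ new spacers into one directed path, the \textit{track}. It has the form
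\begin{center}
spacer, spine of the trunk, spacer, private spine, \dots, spacer, private spine,
\end{center}
where the private cables appear in nondecreasing order of class. Let $F^*$ be the number of random edges on the track multiplied by $2/(\ell\kappa)$. This number is $Y^{O(1)}$ and does not depend on $\ell$. The network contains $M=\lceil2YF^*\rceil$ disjoint districts.

\medskip\noindent\textit{Visitors.}
There are visitors $1,\dots,2Y$, each with her own source and sink. In every district, a free edge leads from the source of visitor $j$ to the start of the track. Another free edge leads to her sink from the end of the last private spine of class $\min\{j,Y\}$. These two edges and the part of the track between them form her \textit{route} in the district. Thus every route contains all random edges of the trunk. The route of visitor $j$ contains all random edges of a private cable of class $s$ if $j\ge s$, and none of them otherwise.

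Let $F_{d,j}$ be the cost of visitor $j$ when visitors $1,\dots,j$ use their routes in district $d$ and no other player uses an edge of that district. Its mean $F_j$ does not depend on $d$. Before scaling, every coefficient has mean at least $1/2$. So $A$ and $B$ have mean at least $3D/2$ on a spacer, and $D\le F_j\le F^*$.

Visitor $j$ also has a \textit{home path} of new random edges from her source to her sink. Let $G_j$ be its cost for one user. We choose its number of edges so that $\EE[G_j]$ is within $1/2$ of $F_j-2\beta/j$. This is possible because $F_j-2\beta/j>4$ and one edge has mean cost between $1/(\ell\kappa)$ and $2/(\ell\kappa)\le1/2$.

The home path and the $M$ routes are the only strategies of a visitor. To see this, consider the first time at which her path leaves a track. If it does not go to a visitor's sink, it goes from some block $t$ to the hub $v_{t-1}$. All edges from this hub lead to block $t-1$, which she has already traversed, or, if $t=1$, to sinks of residents. Since sinks have no outgoing edges, she cannot complete a simple path in this way.

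So far there are $Mk+2Y\le Y^{C}$ players, for a constant $C=C(p,q)$. Given $n$, we take $Y=\lfloor n^{1/C}\rfloor$. We reach exactly $n$ players by adding players who each have one isolated free edge.

\medskip\noindent\textit{The typical event.}
We require the following conditions.
\begin{itemize}
\item[(a)] Every cable, of length $h$, has $\frac12hx^{-\theta}\le T(x)\le3hx^{-\theta}$ for $x=1,\dots,X$.
\item[(b)] Every spacer $\sigma$ has $A(\sigma)\ge D$ and $B(\sigma)\ge D$.
\item[(c)] For all $d$ and $j$, we have $|F_{d,j}-F_j|\le1$ and $|G_j-(F_j-2\beta/j)|\le1$.
\end{itemize}
There are $Y^{O(1)}$ conditions. Each concerns a sum of at most $\ell Y^{O(1)}$ independent terms in $[0,2/(\ell\kappa)]$, whose variance is therefore at most $Y^{O(1)}/\ell$. Each holds if that sum is within $1/(6X)$ of its mean. By Chebyshev's inequality, some $\ell=n^{O(1)}$ makes all of them hold with probability at least $1-1/(2n)$. We assume them from now on. By (c),
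\begin{align}\label{eq:margin}
G_j+2\beta/j-2\le F_{d,j}\le G_j+2\beta/j+2.
\end{align}

\medskip\noindent\textit{Stable profiles.}
Call a profile \textit{stable} if no player can lower her cost by more than $1/n$. Fix a stable profile $P$. Suppose that $r\ge0$ visitors pass through the private cable of a resident $i$. They use all its random edges, so she can cross it at cost at most $T(r+1)$. By (a) and $n\ge2Y+1\ge r+1$, we have
\begin{align}\label{eq:resident}
c_i(P)\le3(r+1)^{-\theta}+1/n\le4(r+1)^{-\theta}\le4.
\end{align}
A path that enters a spacer has to traverse all of it, which costs at least $D>4$ by (b). Hence every resident uses a crossing of her trunk or a crossing of her private cable, and no other random edges.

\medskip\noindent\textit{Claim 1. The set of visitors in any district is $\{1,\dots,j\}$ for some $j\ge0$.}

\smallskip
Suppose that $j$ is the largest visitor in district $d$ and that some smaller visitor is missing. We bound the cost of $j$, first ignoring the residents. No edge of her route has more visitors than in the definition of $F_{d,j}$, and the first spacer has at most $j-1$. By (b), she would pay at least
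\begin{align*}
F_{d,j}+D\Big(\frac1{j-1}-\frac1j\Big)\ge F_{d,j}+\frac D{4Y^2}.
\end{align*}
The residents lower this by at most the sum of $b_e$ over all cables of the district. That sum is at most $(L+k)K/\kappa=D/(4Y^2)$. So she pays at least $F_{d,j}$, which is at least $G_j+14$ by Inequality~(\ref{eq:margin}). This contradicts stability and proves Claim 1.

\medskip\noindent\textit{Claim 2. If visitors $1,\dots,j$ are in district $d$, where $0\le j\le2Y$, and all other visitors are at home, then no resident of $d$ uses the trunk.}

\smallskip
Suppose that a resident uses a crossing $\pi$ of the trunk. First let $j=2Y$. All loads on the trunk are at most $k+2Y\le X$, so by (a) she pays at least
\begin{align*}
\tfrac12LX^{-\theta}\ge5(x_0/Y)^\theta(Y+2)^{-\theta}\ge5(Y+2)^{-\theta}.
\end{align*}
But at least $Y+1$ visitors pass through her private cable, which contradicts Inequality~(\ref{eq:resident}).

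Now let $j<2Y$. Inequality~(\ref{eq:resident}) gives $A(\pi)\le4$ and $\sum_{e\in\pi}b_e/w_e\le4$. By (a),
\begin{align*}
A(\pi)+B(\pi)/x_0\ge\tfrac12Lx_0^{-\theta}\ge5,
\end{align*}
and thus $B(\pi)\ge x_0\ge4\beta$. Let visitor $j+1$ move to district $d$. On no edge does she pay more than in the definition of $F_{d,j+1}$. In that definition, her share of the fixed costs on $\pi$ is $B(\pi)/(j+1)$, whereas now it is at most $\sum_{e\in\pi}b_e/w_e\le4$. By Inequality~(\ref{eq:margin}), her new cost is at most
\begin{align*}
F_{d,j+1}-\frac{4\beta}{j+1}+4\le G_{j+1}-\frac{2\beta}{j+1}+6\le G_{j+1}-10.
\end{align*}
This contradicts stability and proves Claim 2.

\medskip\noindent\textit{Claim 3. All visitors are at home.}

\smallskip
By Claim 1, every district with a visitor contains visitor $1$. So if the claim fails, visitors $1,\dots,j$ are in one district $d$ for some $j\ge1$, and the others are at home. By Claim 2, all residents of $d$ use their private cables.

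A private cable of class $s\le\min\{j,Y\}$ carries $r=j+1-s$ visitors. Its owner uses a crossing $\pi$, on which she pays at least $B(\pi)/(r+1)$. By Inequality~(\ref{eq:resident}), her presence lowers the cost of visitor $j$ by
\begin{align*}
B(\pi)\Big(\frac1r-\frac1{r+1}\Big)=\frac1r\cdot\frac{B(\pi)}{r+1}\le\frac4{r^{1+\theta}}.
\end{align*}
There are at most $Y/s$ residents of class $s$. By Lemma~\ref{lem:sum}, the total saving of visitor $j$ is at most
\begin{align*}
4Y\sum_{s=1}^j\frac1{s\,(j+1-s)^{1+\theta}}\le\frac{16Y}{\theta j}=\frac\beta j.
\end{align*}
So she pays at least $F_{d,j}-\beta/j\ge G_j+\beta/j-2\ge G_j+6$. This contradicts stability and proves Claim 3.

\medskip
By Claim 3, and Claim 2 with $j=0$, every resident is alone on her private cable. By (a), every stable profile therefore costs at least $Mk/2$.

For comparison, let the visitors stay at home, at a total cost of at most $2YF^*\le M$. Let all residents of each district use one crossing of its trunk that attains $T(k)$. By (a), this profile costs at most $3MLk^{1-\theta}+M$.

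\medskip\noindent\textit{Removing the free edges.}
Replace each free edge by a bundle of $Q$ new random edges. Let $\zeta$ be the sum, over these bundles, of the least value of $a_e+b_e$ in the bundle. By Inequality~(\ref{eq:bundle}), $\EE[\zeta]\le n^{O(1)}Q^{-1/(p+q)}$. By Markov's inequality, some $Q=n^{O(1)}$ gives $\zeta\le1/n$ with probability at least $1-1/(2n)$. We assume this as well. Up to the scaling, the resulting game is $(p,q)$-random, and it has $n^{O(1)}$ edges.

Every profile of the new game projects to a profile of the old one, and every player pays at least as much as in the projection. Conversely, a player can realize any path of the old game at an additional cost of at most $\zeta$. Hence every PNE of the new game projects to a stable profile and costs at least $Mk/2$. The comparison profile becomes more expensive by at most $n\zeta\le1$.

A PNE exists because the game is unweighted. Therefore, with probability at least $1-1/n$,
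\begin{align*}
\PoS\ge\frac{Mk/2}{3MLk^{1-\theta}+M+1}\ge\frac{k^\theta}{10L}.
\end{align*}
Since $k\ge YH(Y)/2$, $L=O(Y^\theta)$ and $\ln Y=\Omega(\ln n)$, the right side is $\Omega((\ln n)^\theta)$. \qed
\end{proof}

Finally, we show that the gain disappears if the density of $b_e$ may vanish near $0$, or if the linear term is absent. In setting (i) below all coefficients are $\phi$-smooth, so the lower bound on the densities in Corollary~\ref{cor:twosided} cannot be dropped. Setting (ii) is the uniform case of the constant-cost model of~\cite{yg}.

\begin{theorem}\label{thm:smooth}
Let the coefficients be independent, and assume one of the following settings.
\begin{itemize}
\item[(i)] Each $a_e$ is uniform on $[0,1]$ and each $b_e$ is uniform on $[1-1/\phi,1]$, where $\phi>1$.
\item[(ii)] Each $a_e$ is $0$ and each $b_e$ is uniform on $[0,1]$.
\end{itemize}
Then for all $n\ge2$ and $\epsilon>0$, there are two unweighted games with $n$ players in which, with probability at least $1-\epsilon$, we have $\PoA\ge(1-\epsilon)n$ and $\PoS\ge(1-\epsilon)H(n)$, respectively.
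\end{theorem}

\begin{proof}
We imitate the two examples of~\cite{adktwr} by chains. Fix $\gamma>0$. In setting (i), let $\delta=1-1/\phi$ and choose the width $K$ so large that $\EE[\min_e(na_e+b_e)]<(1+\gamma)\delta$ in a bundle. In setting (ii), let $\delta=1/(2+\gamma)$ and $K=1$. By the law of large numbers, a chain of $h$ bundles satisfies
\begin{align}\label{eq:chain}
\min_\pi B(\pi)\ge\delta h,\qquad\min_\pi\big(nA(\pi)+B(\pi)\big)\le(1+\gamma)\delta h
\end{align}
with probability tending to $1$ as $h\to\infty$. We take $\ell$ large and assume~(\ref{eq:chain}) for each of the at most $n+1$ chains in either game below.

In the first game, a common source and a common sink are joined by two chains, of $\ell$ and of $\ell'=\lfloor n\ell/(1+\gamma)\rfloor$ bundles. Let all players use the path of the second chain that minimizes $nA+B$. No player gains by changing edges within this chain. Each pays at most $(1+\gamma)\delta\ell'/n\le\delta\ell$, so none gains by moving to the first chain. This PNE costs at least $\delta\ell'$, while $\OPT\le(1+\gamma)\delta\ell$.

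In the second game there is a common sink. Player $i$ has a private chain of $\lceil\ell/i\rceil$ bundles from her source to the sink. She also has a single edge from her source to the start of a common chain, which has $\ell''=\lceil(1+2\gamma)\ell\rceil$ bundles and ends at the sink. If $i$ is the largest player on the common chain, she pays at least $(1+2\gamma)\delta\ell/i$. Her private chain costs at most $(1+\gamma)\delta\lceil\ell/i\rceil$, which is smaller for large $\ell$. So every PNE uses only private chains and costs at least $\delta\ell H(n)$, while $\OPT\le(1+\gamma)\delta\ell''+2n$.

Taking $\gamma$ small and then $\ell$ large proves both statements. \qed
\end{proof}

The proof of Theorem~\ref{thm:upper}, together with $Z\le\Lambda\,\OPT$, gives $\PoA\le n$ and $\PoS\le H(n)$ for every realization of an unweighted game. Hence the bounds of Theorem~\ref{thm:smooth} are optimal.

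\section{Conclusion}\label{sec5}

We determined, up to constant factors, the largest expected price of anarchy and price of stability of unweighted $(p,q)$-random Shapley network design games. They are $\Theta(n^\theta)$ and $\Theta((\ln n)^\theta)$, which for uniform coefficients are the square roots of the worst-case values. In the $\phi$-smooth model of~\cite{gmrs}, with no bound on the size of the network, the behavior changes abruptly: the square roots hold at $\phi=1$, and the worst-case values return for every $\phi>1$.

Several questions remain. We have not shown that the trade-off for weighted players in part 3 of Theorem~\ref{thm:upper} is tight. The network in Theorem~\ref{thm:pos} has directed cycles and many sinks, and the expected price of stability may be smaller in acyclic or single-sink networks. Moreover, the visitors respond to very small relative savings. It would be interesting to know whether uniform coefficients give $\EE[\PoS_\alpha]=O(1)$ in unweighted games for a constant $\alpha>1$.

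\section*{Appendix}

The first estimate is due to Chen and Roughgarden~\cite{hctr} and is also used in~\cite{gmrs}. We include a proof for completeness.

\begin{lemma}\label{lem:log}
For $x\ge0$ and $w\ge1$, we have
\begin{align*}
\frac w{x+w}\le\log_2\frac{1+x+w}{1+x}\le\log_2[\mathrm e(1+w)]\cdot\frac w{x+w}.
\end{align*}
\end{lemma}

\begin{proof}
Let $s=w/(x+w)\in(0,1]$ and $y=w/(1+x)$, so that $s\le y\le w$. By concavity, $\log_2(1+y)\ge\log_2(1+s)\ge s$. Moreover,
\begin{align*}
\frac{\ln(1+y)}s=\frac xw\ln(1+y)+\ln(1+y)\le\frac{xy}w+\ln(1+w)\le1+\ln(1+w).
\end{align*}
Dividing by $\ln2$ gives the upper bound. \qed
\end{proof}

\begin{lemma}\label{lem:bundle}
Consider $K$ edges of a $(p,q)$-random game. Let $1\le x\le K^{1/p}$ and $t_0=K^{-1/(p+q)}x^{-\theta}$. Then
\begin{align*}
\frac23\,t_0\le\EE\big[\min_e(a_e+b_e/x)\big]\le\frac{11}4\,t_0.
\end{align*}
\end{lemma}

\begin{proof}
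We have $Kt_0^{p+q}x^q=1$ and $xt_0=(x^p/K)^{1/(p+q)}\le1$. Let $\xi=\min_e\max\{a_e,b_e/x\}$. The minimum in the statement lies between $\xi$ and $2\xi$.

For $0\le s\le1$, a union bound gives
\begin{align*}
\Pr[\xi\le st_0]\le K(st_0)^p(sxt_0)^q=s^{p+q}\le s^2.
\end{align*}
Hence $\EE[\xi]\ge t_0\int_0^1(1-s^2)\,ds=\frac23t_0$.

For $1\le s\le1/t_0$, an edge satisfies $a_e\le st_0$ and $b_e\le xt_0$ with probability $s^p/K$. Therefore $\Pr[\xi>st_0]\le(1-s^p/K)^K\le\mathrm e^{-s}$. For $s>1/t_0$ this probability is $0$. Hence $\EE[2\xi]\le2(1+1/\mathrm e)t_0\le\frac{11}4t_0$. \qed
\end{proof}

\begin{lemma}\label{lem:sum}
For $0<\theta\le1$ and every integer $j\ge1$, we have
\begin{align*}
\sum_{s=1}^j\frac1{s\,(j+1-s)^{1+\theta}}\le\frac4{\theta j}.
\end{align*}
\end{lemma}

\begin{proof}
Write $r=j+1-s$, so that $\frac1{sr}=\frac1{j+1}(\frac1s+\frac1r)$. By the rearrangement inequality, $\sum_{s=1}^j s^{-1}r^{-\theta}\le\sum_{r=1}^j r^{-1-\theta}$. Thus the sum in the statement equals
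\begin{align*}
\frac1{j+1}\sum_{s=1}^j\Big(\frac1{s\,r^\theta}+\frac1{r^{1+\theta}}\Big)\le\frac2j\sum_{r\ge1}\frac1{r^{1+\theta}}\le\frac2j\Big(1+\frac1\theta\Big)\le\frac4{\theta j},
\end{align*}
as claimed. \qed
\end{proof}

\end{document}
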